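\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pol}{\mathcal P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pval}{\widehat{\mathsf p}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Degree Threshold for Null Calibration of\\ Information Gaps on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometric information decomposition describes weighted spherical data by the entropy gaps between nested maximum-entropy fits. You and Cho calibrated the test of a zero gap at a fixed harmonic degree. We let the degree $L$ grow with the effective sample size $N$. On $S^{d-1}$ with $d\ge3$, their quadratic-form approximation and its sandwich $p$-value remain valid for $L=o(N^{2/(3d-4)})$. The result allows bounded informative weights, misspecification, and local alternatives. This range is sharp. At the uniform law we compute the limiting rejection probability at and beyond the threshold, including its dependence on the weights. On $S^2$ the threshold is $N^{2/5}$. The usual dimension conditions for likelihood ratios correspond to $N^{1/4}$ with nuisance parameters and $N^{1/3}$ without them.
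\end{abstract}

\section{INTRODUCTION}

Let $X_1,\ldots,X_n$ be points on $S^{d-1}$ with nonnegative weights that sum to one. They define the measure
\[
  \widehat P_w=\sum_{i=1}^n w_i\delta_{X_i}.
\]
\citet{you2026} summarize this measure by its geometric information decomposition (GID). For each $L$, they fit the maximum-entropy density with the same harmonic moments through degree $L$. The gap $\widehat I_L$ is the entropy lost between degrees $L-1$ and $L$.

Their main inferential result is a second-order null calibration (their Theorem~8). If $L$ is fixed and the population gap is zero, the rescaled gap converges to a Gaussian quadratic form. A sandwich estimate of this form gives a $p$-value.

Fine angular structure requires high degrees, where a fixed-$L$ limit gives little guidance. A degree-20 fit on $S^2$ has 440 parameters. Its last gap tests 41 of them and treats the rest as nuisance. The fixed-$L$ proof discards a Taylor remainder whose size depends on both numbers.

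We determine how fast $L$ may grow. Let $q$ be the dimension of the spherical polynomials of degree at most $L$. Let $h$ be the number of harmonics of degree $L$, and let $N$ be the effective sample size. The deciding quantity is
\begin{equation}\label{eq:r}
  r=\frac{q\sqrt h}{N}\asymp\frac{L^{(3d-4)/2}}{N}.
\end{equation}

\paragraph{Contributions.}
Theorem~\ref{thm:main} calibrates the exactly fitted gap whenever $r\to0$. It covers nonuniform nulls, importance weights, and laws outside the fitted family. It also validates the plug-in $p$-value and gives its local power. Theorem~\ref{thm:sharp} shows that the condition cannot be weakened, even by a slowly growing factor. At the uniform law, the plug-in test over-rejects as soon as $r$ stays away from zero. We give its limiting size in closed form.

\section{RELATED WORK}

\paragraph{Gaps and weighted likelihood ratios.}
The closest work is \citet{you2026}. The gap statistic and the calibration procedure studied here are theirs. Weighted chi-square limits are classical for misspecified likelihoods \citep{kent1982} and survey data \citep{rao1984}. These results keep the dimension fixed. \citet{cohen2015} develop algorithms for harmonic exponential families of high degree.

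\paragraph{Likelihood ratios in growing dimension.}
\citet{portnoy1988} treats simple hypotheses in exponential families under moment conditions and $q^{3/2}/n\to0$. \citet{andresen2014} allow nuisance parameters and misspecification. Their expansion needs $q^2/n\to0$ in regular i.i.d.\ models, and they show that this is critical over their class. The same condition appears in the theory of trigonometric log-density fits \citep{barron1991}. \citet{fan2001} give Wilks-type limits for nonparametric tests. Exact boundaries are known for tests on Gaussian means and covariances \citep{he2021}. For logistic regression, \citet{chardon2026} and \citet{naumov2026} locate the boundary for the full parameter at $q^{3/2}\asymp n$. The ratio \eqref{eq:r} is smaller than $q^{3/2}/N$ by a factor of order $\sqrt L$. Our range therefore extends past both dimension conditions, although almost all parameters are nuisance.

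\paragraph{Methods.}
We study the fits by replacing one observation at a time. Related arguments are standard in high-dimensional regression \citep{elkaroui2013,sur2019}. We combine them with the moment inequalities of \citet{boucheron2005}. The shift in Theorem~\ref{thm:sharp} is a Bartlett-type term, whose fixed-dimensional form goes back to \citet{lawley1956}. The work here lies in controlling the remainder when $q^2/N\to\infty$. In that range, an $L^2$ bound on the fitted log-density no longer gives a useful uniform bound.

\section{SETUP}

Fix $d\ge3$, and let $\sigma$ be the uniform probability measure on $S^{d-1}$. We write $Pg=\int g\,dP$. Let $\Pol_k$ contain the spherical polynomials of degree at most $k$, including constants. Put $q_k=\dim\Pol_k$. For $L\ge1$, set
\[
  U=\Pol_{L-1},\qquad V=\Pol_L,\qquad q=q_L,\qquad h=q_L-q_{L-1}.
\]
Then $q\asymp L^{d-1}$ and $h\asymp L^{d-2}$. We also have $h\ge3$ and $q\lesssim h^2$.

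The maximum-entropy projection $p_k^P$ is the density with $\log p_k^P\in\Pol_k$ that agrees with $P$ on $\Pol_k$. The population gap is
\[
  I_L(P)=\KL(p_L^P\sigma\,\|\,\sigma)-\KL(p_{L-1}^P\sigma\,\|\,\sigma)
  =\KL(p_L^P\sigma\,\|\,p_{L-1}^P\sigma).
\]
Its estimate is $\widehat I_L=I_L(\widehat P_w)$. Empirical quantities may be defined arbitrarily when a fit does not exist.

Write $p_0=p_{L-1}^P$ and $P_0=p_0\sigma$. Let $v=(v_1,\ldots,v_h)^\top$ be an orthonormal basis for the complement of $U$ in $V$, taken in $L^2(P_0)$. The null $I_L(P)=0$ is equivalent to $Pv=0$. It does not require $P=P_0$. Define $\widehat v$ in the same way from the fitted density of degree $L-1$.

\section{ESTIMATION THEORY}

We observe independent pairs $(W_i,X_i)$ and set $w_i=W_i/\sum_jW_j$. Let $\mu=\sum_iW_i\delta_{X_i}$. The degree, the target $P$, and the design may all depend on $n$. The constant $b$ below does not.

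\begin{assumption}[Sampling design]\label{as:design}
There are numbers $N$ and $\pi_i$, with $\sum_i\pi_i=1$, such that $0\le W_i\le b/N$ and
\[
  \E\{W_ig(X_i)\}=\pi_iPg,\qquad
  N\sum_i\E\{W_i^2g(X_i)\}=\int g\,\omega\,d\sigma
\]
for all bounded $g$. The function $\omega$ satisfies $1/b\le\omega\le b$ and
\begin{equation}\label{eq:omega}
  \inf_{g\in\Pol_k}\int(\omega-g)^2\,d\sigma\le b/k,\qquad 1\le k\le L.
\end{equation}
\end{assumption}

\begin{assumption}[Reduced projection]\label{as:lip}
The function $\log p_0$ is $b$-Lipschitz.
\end{assumption}

Two designs are of main interest. For i.i.d.\ draws from $P$ with deterministic weights, take $W_i=w_i$ and $N=(\sum_iw_i^2)^{-1}$. Then $\omega$ is the density of $P$. For importance sampling from a density $g$ toward a density $p$, take $W_i=p(X_i)/\{ng(X_i)\}$ and $N=n$. Then $\omega=p^2/g$. Lipschitz functions satisfy \eqref{eq:omega} for a suitable $b$. If $L$ and $P$ are fixed, both \eqref{eq:omega} and Assumption~\ref{as:lip} follow from the other conditions after enlarging $b$. Assumption~\ref{as:lip} also holds at all degrees for any fixed von Mises-Fisher, Fisher-Bingham, or harmonic exponential law.

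Define the sandwich matrices
\[
  \Omega=N\,\mathrm{Var}(\mu v),\qquad
  \widehat\Omega=N\sum_iw_i^2\,\widehat v(X_i)\widehat v(X_i)^\top.
\]
Let $\widehat\lambda_1,\ldots,\widehat\lambda_h$ be the eigenvalues of $\widehat\Omega$. The plug-in $p$-value $\pval$ is the upper tail of $\sum_j\widehat\lambda_j\chi^2_{1j}$ at $2N\widehat I_L$, with independent chi-square variables. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}[Calibration at growing degree]\label{thm:main}
Suppose Assumptions~\ref{as:design} and~\ref{as:lip} hold, $r\to0$, and $NI_L(P)=O(\sqrt h)$. Then both fits exist with probability tending to one, and the following statements hold.
\begin{enumerate}
\item[(i)] The fitted gap satisfies
\[
  2N\widehat I_L=N\norm{\widehat P_wv}^2+o_p(\sqrt h).
\]
\item[(ii)] Let $Z$ be Gaussian with mean $\xi=\sqrt N\,Pv$ and covariance $\Omega$. Then
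\[
  \sup_t\bigl|\Pr(2N\widehat I_L\le t)-\Pr(\norm Z^2\le t)\bigr|\to0.
\]
The eigenvalues of $\Omega$ are eventually bounded away from zero and infinity. Also, $\norm\xi^2=\{2+o(1)\}NI_L(P)$.
\item[(iii)] If $I_L(P)=0$, then $\pval\Rightarrow\mathrm{Unif}(0,1)$. If $L\to\infty$, then for each $\alpha\in(0,1)$,
\[
  \Pr(\pval\le\alpha)=\Phi\left(\frac{2NI_L(P)}{\sqrt{2\,\tr(\Omega^2)}}-z_\alpha\right)+o(1).
\]
\end{enumerate}
\end{theorem}

For fixed $L$, the condition $r\to0$ says only that $N\to\infty$. Part (ii) then recovers the null limit of \citet{you2026} for these designs. With i.i.d.\ draws from $P=P_0$ and deterministic weights, the reference law is $\chi^2_h$. Part (iii) shows that the test has nontrivial power against gaps of order $\sqrt h/N$.

\paragraph{Operational calibration.}
The procedure needs no modification at high degree. In the notation of \citet{you2026}, one may take $\widehat v=\widehat{\mathcal S}^{-1/2}\widehat{\mathcal N}_0(\phi_L-\widehat\mu_{0,L})$. Thus, $\pval$ is their sandwich $p$-value with features centered at the fitted null mean. Centering at the empirical mean gives the same conclusions. The factor $N$ cancels from $\pval$ and need not be known.

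\section{THE UNIFORM LAW: FROM CALIBRATION TO FAILURE}

We now identify the first term that the calibration omits. Let $\mathbb B$ be the unit ball of $\R^{d-1}$, and let $e$ be a unit vector. Define
\[
  c_d=\frac{\mathrm{vol}\{\mathbb B\cap(\mathbb B+e)\}}{\mathrm{vol}(\mathbb B)}>0,
  \qquad
  \gamma=\frac{\sum_iw_i^3}{(\sum_iw_i^2)^2}.
\]
The Cauchy-Schwarz inequality gives $\gamma\ge1$. Equal weights give $\gamma=1$.

\begin{theorem}[Sharp threshold]\label{thm:sharp}
Let the $X_i$ be i.i.d.\ uniform. Let the weights be deterministic, with $N=(\sum_iw_i^2)^{-1}$ and $\max_iw_i\le b/N$. Suppose $L\to\infty$ and $q\le N^{1-c}$ for a fixed $c>0$. Then both fits exist with probability tending to one, and
\begin{align}
  2N\widehat I_L&=N\norm{\widehat P_wv}^2
  +\bigl\{(\tfrac32-\gamma)c_d+o_p(1)\bigr\}\frac{qh}N+o_p(\sqrt h),\label{eq:shift}\\
  \tr\,\widehat\Omega&=h-\bigl\{2(\gamma-1)c_d+o_p(1)\bigr\}\frac{qh}N+o_p(\sqrt h).\label{eq:traceshift}
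\end{align}
For each $\alpha\in(0,1)$,
\begin{equation}\label{eq:size}
  \Pr(\pval\le\alpha)=\Phi\left(\frac{(\gamma-\frac12)\,c_d\,r}{\sqrt2}-z_\alpha\right)+o(1).
\end{equation}
In particular, the test has asymptotic level $\alpha$ if and only if $r\to0$.
\end{theorem}

The weights affect the statistic and its reference law differently. Suppose $2N\widehat I_L$ is compared directly with $\chi^2_h$. At the threshold, that test is liberal for $\gamma<3/2$ and conservative for $\gamma>3/2$. Unequal weights also bias the sandwich trace downward. The combined effect makes the plug-in test liberal for every admissible weight profile.

On $S^2$, we have $c_3=2/3-\sqrt3/(2\pi)$ and $r\sim\sqrt2L^{5/2}/N$. With equal weights and $L^{5/2}/n\to t$, the size tends to $\Phi(c_3t/2-z_\alpha)$. Table~\ref{tab:size} evaluates this limit.

\begin{table}[ht]
\centering
\caption{Limiting size of the nominal $5\%$ test on $S^2$ with equal weights, from \eqref{eq:size}.}
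\label{tab:size}
\begin{tabular}{@{}lrrrrr@{}}
\toprule
$\lim L^{5/2}/n$ & 0 & 1 & 2 & 5 & 10\\
\midrule
Size & 0.050 & 0.074 & 0.105 & 0.252 & 0.622\\
\bottomrule
\end{tabular}
\end{table}

\section{DISCUSSION}

The GID null calibration extends to degrees $L=o(N^{2/(3d-4)})$, and no larger range is valid throughout our class of designs. The ratio $r$ is therefore a useful companion to a high-degree $p$-value. The growing degree has a cost in assumptions. The fixed-degree theorem needs only a moment central limit theorem and applies on general compact manifolds. We use independence, bounded weights, and a fixed dimension $d\ge3$. Necessity is proved at the uniform law with $q\le N^{1-c}$. We do not determine the thresholds for the circle, for heavy-tailed weights, or for growing $d$.

\appendix

\section{PROOFS}

We first replace the exponential by a function with bounded curvature. We then control the fluctuation and the mean of the modified fits separately. Both are uniformly small, so the modification has no effect with high probability. Finally, we expand the gap around the reduced fit. This makes the remainders proportional to $h$ rather than $q$.

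\subsection{Conventions and standard inequalities}

Put $\eps=q/N$ and $\eta=\sqrt{qh}/N$. Since $q\lesssim h^2$,
\begin{equation}\label{eq:scales}
  N\eta^2=h\eps=r\sqrt h,\qquad \sqrt q\,\eta=r,\qquad
  \eps^2\lesssim r\eta,\qquad q^{1/4}\eps\lesssim r.
\end{equation}
Under either theorem, $\eps\log q\to0$. We take $n$ large throughout. For a random variable $Y$, write $|Y|_m=(\E|Y|^m)^{1/m}$, where $m\ge2$ is fixed but arbitrary. Implied constants may depend on $m$, $d$, and the constants in the hypotheses.

Norms and inner products of functions refer to $L^2(\sigma)$ until stated otherwise. Every other reference measure below has a density bounded above and below, so the norms are equivalent. For operators, $\norm\cdot_\op$, $\norm\cdot_\HS$, and $\norm\cdot_1$ are the operator, Hilbert-Schmidt, and trace norms.

The addition formula gives $\norm g_\infty\le\sqrt q\norm g$ for $g\in V$. By Bernstein's inequality on great circles, $g$ is $L\norm g_\infty$-Lipschitz. Its maximum modulus on a fixed net of $O(q)$ points is therefore at least $\norm g_\infty/2$. For random $g\in V$, this yields
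\begin{equation}\label{eq:net}
  \bigl|\,\norm g_\infty\bigr|_m\lesssim q^{1/m}\sup_x|g(x)|_m.
\end{equation}

Take an independent copy $(W_i',X_i')_{i\le n}$ of the sample. For a statistic $Y$, let $\Delta_iY$ be $Y$ minus its value after replacing the $i$th pair by its copy. Theorem~2 of \citet{boucheron2005} and Jensen's inequality give
\begin{equation}\label{eq:ES}
  |Y-\E Y|_m\lesssim\Bigl|\Bigl\{\sum_i(\Delta_iY)^2\Bigr\}^{1/2}\Bigr|_m.
\end{equation}

We also use the matrix Bernstein inequality \citep[Theorem~1.4]{tropp2012}. Let $A_i$ be independent positive semidefinite $q\times q$ matrices with $\norm{A_i}_\op\le R$ and $\norm{\sum_i\E A_i}_\op\le M$. Then
\[
  \Pr\Bigl\{\Bigl\lVert\sum_i(A_i-\E A_i)\Bigr\rVert_\op\ge t\Bigr\}
  \le2q\exp\Bigl\{-\frac{t^2}{2R(M+t/3)}\Bigr\}.
\]
Define operators on $V$ by
\[
  \ip g{\widehat Cg'}=N\sum_iW_i^2g(X_i)g'(X_i),\qquad
  \ip g{Cg'}=\int gg'\omega\,d\sigma.
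\]
Here $C=\E\widehat C$, $R\lesssim\eps$, and $M\lesssim1$. Hence, $\norm{\widehat C-C}_\op=O_p(\sqrt{\eps\log q})$. Let $\widehat C'$ be computed from the copy. Then $\Gamma=1+\norm{\widehat C}_\op+\norm{\widehat C'}_\op$ satisfies $|\Gamma|_m\lesssim1$.

Finally, Assumption~\ref{as:design} implies $P\ge\sigma/b^2$. Its moments are therefore interior, and the population projections exist.

\subsection{The variance function}

\begin{lemma}\label{lem:var}
Define $\zeta_0\in U$ by $P_0(\zeta_0g)=(\mu-P)g$ for $g\in U$. There is a nonrandom $a\in U$ with $\norm a_\infty\lesssim\eps$ and $\norm{\E\zeta_0^2-a}\lesssim\eta$.
\end{lemma}

\begin{proof}
Let $\Pi_k$ be the projection onto $\Pol_k$, with kernel $K_k$. Define
\[
  T_kg(x)=q_k^{-1}\int K_k(x,x')^2g(x')\,d\sigma(x').
\]
This is a Markov operator with range in $\Pol_{2k}$. It acts on harmonics of degree $\ell$ by a scalar $t_{k\ell}$. Let $Y_1,\ldots,Y_{h_\ell}$ be an orthonormal basis of these harmonics, viewed as multiplication operators. Then $q_kh_\ell t_{k\ell}=\sum_j\norm{\Pi_kY_j\Pi_k}_\HS^2$. We have $\sum_jY_j^2=h_\ell$ and $Y_j\Pol_{k-\ell}\subset\Pol_k$. Therefore,
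\[
  q_kh_\ell(1-t_{k\ell})=\sum_j\norm{(I-\Pi_k)Y_j\Pi_k}_\HS^2\le h_\ell(q_k-q_{k-\ell}),
\]
where $q_j=0$ for $j<0$. Thus, $0\le1-t_{k\ell}\lesssim\min\{1,\ell/(k+1)\}$.

Suppose $k+1\asymp L$. Summing over dyadic blocks of degrees and using \eqref{eq:omega} gives $\norm{T_k\omega-\omega}^2\lesssim1/L$. The case $\ell=1$ gives
\begin{equation}\label{eq:local}
  q_k^{-1}\int K_k(x,x')^2|x-x'|^2\,d\sigma(x')=2(1-t_{k1})\lesssim1/L.
\end{equation}
In particular, $\norm{T_k(p_0^{-2})-p_0^{-2}}_\infty\lesssim L^{-1/2}$.

Let $G_x$ be the reproducing kernel of $U$ in $L^2(P_0)$, and put $K_x=K_{L-1}(x,\cdot)$. For $g\in U$,
\[
  P_0\bigl[\{G_x-K_x/p_0(x)\}g\bigr]=\int K_x\{1-p_0/p_0(x)\}g\,d\sigma.
\]
Assumption~\ref{as:lip} and \eqref{eq:local} give $\norm{G_x-K_x/p_0(x)}\lesssim\sqrt{q/L}\asymp\sqrt h$. Both kernels have norm $O(\sqrt q)$. Also, $PG_x=P_0G_x=1$ and $\sum_i\pi_i^2\le b/N$. Hence, uniformly in $x$,
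\[
  \E\zeta_0(x)^2=\frac1N\int G_x^2\omega\,d\sigma-\sum_i\pi_i^2
  =\frac{q_{L-1}}N\,\frac{T_{L-1}\omega(x)}{p_0(x)^2}+O(\eta).
\]
Take $k=\lfloor(L-1)/4\rfloor$ and $a=(q_{L-1}/N)\,T_k\omega\cdot T_k(p_0^{-2})$. The claim follows because $\eps L^{-1/2}\asymp\eta$.
\end{proof}

\subsection{Modified fits and their fluctuations}

Fix a smooth function $\rho$ that equals $e^t$ on $[-1,1]$. Choose it so that $\rho''$ lies between two positive constants and each higher derivative is bounded. For $H\in\{U,V\}$, let $f_H$ maximize $\mu g-P_0\rho(g)$ over $g\in H$. The maximizer is unique and satisfies
\begin{equation}\label{eq:foc}
  P_0\{\rho'(f_H)g\}=\mu g,\qquad g\in H.
\end{equation}
Let $\Lambda$ be the maximum over $V$ minus the maximum over $U$.

Suppose $\norm{f_U}_\infty,\norm{f_V}_\infty\le1$. Since $\log p_0\in U$, equation \eqref{eq:foc} identifies $\widehat p_H=e^{f_H}p_0/\mu(1)$ as the maximum-entropy fit. The maximum over $H$ equals $\mu(1)\{\KL(\widehat p_H\sigma\,\|\,P_0)+\log\mu(1)-1\}$. Both fits give $\log p_0$ the same mean. On this event, therefore,
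\begin{equation}\label{eq:Lambda}
  \Lambda=\mu(1)\widehat I_L.
\end{equation}

A \emph{linear statistic} will mean the function that represents $\mu-P$ on a nonrandom subspace of $V$, in one of our equivalent inner products. It is a sum of independent centered terms. The $i$th term represents $W_i\delta_{X_i}-\pi_iP$. Its norm is $O(\sqrt{\eps/N})$, and its supremum norm is $O(\eps)$.

\begin{lemma}[Stability]\label{lem:stab}
Let $F$ be $f_U$, $f_V$, or a linear statistic. For every realization and every $g\in L^2$,
\begin{align*}
  \norm{\Delta_iF}^2&\lesssim\eps/N, &
  \sum_i\ip g{\Delta_iF}^2&\lesssim\Gamma\norm g^2/N,\\
  \sup_x\sum_i\Delta_iF(x)^2&\lesssim\Gamma\eps, &
  \sum_i\ip{|g|}{(\Delta_iF)^2}^2&\lesssim\Gamma\eps^2\norm g^2/N.
\end{align*}
\end{lemma}

\begin{proof}
Consider $F=f_H$. For $g'\in H$, equation \eqref{eq:foc} gives
\[
  P_0\{g'\Delta_i\rho'(F)\}=W_ig'(X_i)-W_i'g'(X_i').
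\]
Taking $g'=\Delta_iF$ proves the first bound.

Let $M=\sup_{\norm g=1}\sum_i\ip g{\Delta_iF}^2$. Testing against a reproducing kernel gives $\sup_x\sum_i\Delta_iF(x)^2\le qM$. By the Cauchy-Schwarz inequality,
\[
  \sum_i\ip{|g|}{(\Delta_iF)^2}^2
  \le\max_i\norm{\Delta_iF}^2\int g^2\sum_i(\Delta_iF)^2\,d\sigma
  \lesssim\eps^2M\norm g^2.
\]
Given $g$, choose $g'\in H$ with $P_0\{\rho''(F)g'g''\}=\ip g{g''}$ for all $g''\in H$. This function does not depend on $i$, and $\norm{g'}\lesssim\norm g$. Taylor's formula gives
\[
  \ip g{\Delta_iF}=W_ig'(X_i)-W_i'g'(X_i')+O\{\ip{|g'|}{(\Delta_iF)^2}\}.
\]
Squaring and summing yields $M\lesssim\Gamma/N+\eps^2M$. Since $\eps\to0$, we obtain $M\lesssim\Gamma/N$. This proves the other three bounds. For a linear statistic, the same argument has no Taylor remainder.
\end{proof}

Fix $H$ and write
\[
  f=f_H,\qquad \bar f=\E f,\qquad u=f-\bar f,\qquad P_1=\rho''(\bar f)P_0.
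\]
Through the end of Section~\ref{app:main}, norms, inner products, and projections refer to $L^2(P_1)$. Lemma~\ref{lem:stab} remains valid. Let $\zeta=\sum_i\zeta_i\in H$ represent $\mu-P$. With $\beta=\rho'''(\bar f)/\rho''(\bar f)$, define
\[
  R_2=\frac{\rho'(f)-\rho'(\bar f)}{\rho''(\bar f)}-u,\qquad R_3=R_2-\tfrac12\beta u^2.
\]
Subtracting the mean from \eqref{eq:foc} gives
\begin{equation}\label{eq:centered}
  u-\zeta=-\Pi_H(R_2-\E R_2).
\end{equation}

Say that a random function $F$ has \emph{spread} $t$ if $|\ip g{F-\E F}|_m\lesssim t\norm g/\sqrt N$ for all nonrandom $g$ and each $m$. Let $\Pi$ project onto a nonrandom subspace of $V$ with kernel $K$. Testing against $K(x,\cdot)$ then gives
\begin{equation}\label{eq:point}
  |\Pi(F-\E F)(x)|_m\lesssim t\sqrt{K(x,x)/N}\lesssim t\sqrt\eps.
\end{equation}

\begin{lemma}[Fluctuations]\label{lem:fluct}
Linear statistics and $u$ have spread $1$. The functions $R_2$, $u-\zeta$, and $\zeta^2$ have spread $\sqrt\eps$. The functions $R_3$ and $u^2-\zeta^2$ have spread $\eps$. For nonrandom $g$ and $F\in\{u,\zeta\}$,
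\begin{equation}\label{eq:double}
  \bigl|\,\norm{u\,\Pi_H(gF)}\,\bigr|_m\lesssim\eps\norm g.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:stab} and \eqref{eq:ES}. Thus, $|u(x)|_m+|\zeta(x)|_m\lesssim\sqrt\eps$.

Regard $R_k(x)$ as a function of $f(x)$, for $k=2,3$. Its first derivative is $O(|u|^{k-1})$, and its second derivative is bounded. Lemma~\ref{lem:stab} gives, simultaneously for all $g$,
\begin{equation}\label{eq:Rk}
  \sum_i\ip g{\Delta_iR_k}^2\lesssim\frac\Gamma N\bigl(\norm{gu^{k-1}}^2+\eps^2\norm g^2\bigr).
\end{equation}
H\"older's and Minkowski's inequalities, with \eqref{eq:ES}, give spread $\eps^{(k-1)/2}$. The same argument applies to $\zeta^2$. Equation \eqref{eq:centered} gives the claim for $u-\zeta$. In particular, $|u(x)-\zeta(x)|_m\lesssim\eps$.

Let $K$ be the kernel of $\Pi_H$. Then $|\Pi_H(gF)(x)|_{2m}^2\lesssim\norm{gK(x,\cdot)}^2/N$. The integral of this bound over $x$ is $O(\eps\norm g^2)$. H\"older's and Minkowski's inequalities prove \eqref{eq:double}.

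Finally,
\[
  \Delta_i(u^2-\zeta^2)=2(u-\zeta)\Delta_iu-2\zeta\,\Pi_H\Delta_iR_2-(\Delta_iu)^2+(\Delta_i\zeta)^2.
\]
Pair each term with $g$ and take the Euclidean norm over $i$. For the second term, use \eqref{eq:Rk} with $\Pi_H(g\zeta)$ in place of $g$, followed by \eqref{eq:double}. For the other terms, use Lemma~\ref{lem:stab}. Each result has $|\cdot|_m$-norm $O(\eps\norm g/\sqrt N)$. Now apply \eqref{eq:ES}.
\end{proof}

\subsection{The mean of the fits}

\begin{lemma}\label{lem:mean}
Assume the hypotheses of Theorem~\ref{thm:main}, and put $\theta=\norm{Pv}$. Then $q\theta^2\lesssim r$ and $\theta^2=\{2+o(1)\}I_L(P)$. For both choices of $H$, we have $\norm{\bar f}_\infty\to0$ and $\norm u_\infty=o_p(1)$. For $H=U$,
\[
  \norm{\bar f+a/2}+\norm{\E u^2-a}+\norm{\E\zeta^2-a}+\norm{\E R_3}\lesssim\eta.
\]
\end{lemma}

\begin{proof}
Let $g_0=\sum_j(Pv_j)v_j$. Then $(P-P_0)g=P_0(g_0g)$ on $V$, and
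\[
  I_L(P)=\max_{g\in V}\bigl\{P_0(g_0g)-P_0(e^g-1-g)\bigr\}.
\]
If $\theta>0$, test a multiple of $g_0$ whose norm is a small constant times $\min(\theta,q^{-1/2})$. This gives $I_L(P)\gtrsim\theta\min(\theta,q^{-1/2})$. Since $qI_L(P)\lesssim r\to0$, we get $q\theta^2\lesssim r$. On the $L^2(P_0)$ ball of radius $3\theta$ in $V$, the objective is thus $P_0(g_0g)-\{1/2+o(1)\}P_0g^2$. It is concave and negative on the boundary. Its maximum is therefore $\{1/2+o(1)\}\theta^2$.

Next, we compare the moments of $u$ and $\zeta$. Independence gives $\E\zeta^3=\sum_i\E\zeta_i^3=O(\eps^2)$, uniformly on the sphere. Lemma~\ref{lem:fluct} then gives $\E u^3=O(\eps^2)$. Taylor's formula gives $\E R_3=O(|\E u^3|+\E u^4)=O(\eps^2)$.

Write $R_2=\beta\zeta^2/2+R'$, where $|R'(x)|_2\lesssim\eps^{3/2}$. By \eqref{eq:centered} and independence,
\[
  \E\{\zeta(u-\zeta)\}=-\frac12\sum_i\E\{\zeta_i\,\Pi_H(\beta\zeta_i^2)\}-\E\{\zeta\,\Pi_HR'\}.
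\]
Apply the Cauchy-Schwarz inequality at each point and integrate. The squared norm of this function is at most a constant times
\[
  \eps\sum_i\E\norm{\zeta_i^2}^2+\eps\,\E\norm{R'}^2\lesssim\eps^4.
\]
Since $\E(u-\zeta)^2=O(\eps^2)$, we conclude that $\norm{\E u^2-\E\zeta^2}\lesssim\eps^2$.

Put $\theta_U=0$, $\theta_V=\theta$, and $\eta_H=\eta+\theta_H$. The mean of \eqref{eq:foc} gives
\begin{equation}\label{eq:meaneq}
  P_0[\{\E\rho'(f)-1\}g]=O(\theta_H\norm g),\qquad g\in H.
\end{equation}
We have $\E\rho'(f)=\rho'(\bar f)+O(\eps)$. Taking $g=\bar f$ yields $\norm{\bar f}\lesssim\eps+\theta_H$. By \eqref{eq:scales}, $\eps^2+\eps\norm{\bar f}\lesssim\eta_H$.

Let $\widetilde\zeta\in H$ represent $\mu-P$ in $L^2(P_0)$. It differs from $\zeta_0$ in at most $h$ orthonormal coordinates, so $\E\norm{\widetilde\zeta-\zeta_0}^2\lesssim h/N$. Also, $\ip{\zeta-\widetilde\zeta}g=P_0[\{1-\rho''(\bar f)\}\widetilde\zeta g]$ on $H$. Hence, $\E\norm{\zeta-\widetilde\zeta}^2\lesssim\eps\norm{\bar f}^2$. It follows that
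\[
  \norm{\E\zeta^2-\E\zeta_0^2}^2\lesssim\eps\,\E\norm{\zeta-\zeta_0}^2\lesssim\eta_H^2.
\]
By Lemma~\ref{lem:var}, both $\E\zeta^2$ and $\E u^2$ lie within $O(\eta_H)$ of $a$.

Now $\E\rho'(f)=\rho'(\bar f)+\rho'''(\bar f)\E u^2/2+O(\eps^2)$ and $\rho'''(\bar f)=1+O(|\bar f|)$. Moreover, $\rho'(-a/2)=1-a/2+O(\eps^2)$. Thus, \eqref{eq:meaneq} becomes
\[
  P_0[\{\rho'(\bar f)-\rho'(-a/2)\}g]=O(\eta_H\norm g),\qquad g\in H.
\]
Taking $g=\bar f+a/2$ gives $\norm{\bar f+a/2}\lesssim\eta_H$. Therefore, $\norm{\bar f}_\infty\lesssim\eps+\sqrt q\,\eta_H\lesssim\sqrt r$. Finally, \eqref{eq:net} with $m=8$ gives $\norm u_\infty=O_p(q^{1/8}\sqrt\eps)=O_p(\sqrt r)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:mean}, both fits exist and \eqref{eq:Lambda} holds with probability tending to one. Take $H=U$ from now on. Then $P_1=e^{\bar f}P_0$ and $\beta=1$.

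Let $U^\perp$ be the complement of $U$ in $V$, with projection $\Pi_\perp$ and orthonormal basis $\psi_1,\ldots,\psi_h$. Let $z=\sum_iz_i\in V$ represent $\mu-P$. Then $z=\zeta+y$, where $y=\Pi_\perp z=\sum_iy_i$. Let $\vartheta\in U^\perp$ represent $P-P_0$ on $V$. Lemma~\ref{lem:mean}, \eqref{eq:point}, and \eqref{eq:net} give
\begin{equation}\label{eq:y}
  N\norm\vartheta^2\lesssim\sqrt h,\quad
  \int|y(x)|_m^2\,dP_1\lesssim h/N,\quad
  |y(x)|_m\lesssim\sqrt\eps,\quad
  \norm y_\infty=o_p(1).
\end{equation}

\paragraph{The cubic term.}
We first show that
\begin{equation}\label{eq:cubic}
  \tau:=P_1(z^3-\zeta^3)=O_p(\eta^2+\eta/\sqrt N).
\end{equation}
Let $\tau(\cdot,\cdot,\cdot)$ be the associated symmetric trilinear form on $V$. It vanishes when all three arguments lie in $U$. Its squared Hilbert-Schmidt norm is thus at most $3\sum_j\sum_g\norm{\psi_jg}^2\lesssim hq$, where $g$ runs over an orthonormal basis of $V$. The covariance of $z$ has operator norm $O(1/N)$. Hence, the sum of $\tau(z_i,z_j,z_k)$ over distinct indices has second moment $O(hq/N^3)=O(\eta^2/N)$.

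The functional $\tau(z_i,z_i,\cdot)$ is represented by $g_i=\Pi_V(z_i^2-\zeta_i^2)+\Pi_\perp\zeta_i^2$. We have $\norm{z_i^2-\zeta_i^2}\lesssim\eps\norm{y_i}$ and
\[
  \sum_i\E\norm{\Pi_\perp\zeta_i^2}^2
  \le\sum_{i,j}\E\bigl(\norm{\zeta_i}^2\norm{\psi_j\zeta_i}^2\bigr)
  \lesssim\eps^2h/N=\eps\eta^2.
\]
Thus, $\sum_i\E\norm{g_i}^2\lesssim\eps\eta^2$. Also, $\sum_i\E g_i=\Pi_V\E(z^2-\zeta^2)+\Pi_\perp\E\zeta^2$ has norm $O(\eta)$. This uses \eqref{eq:y}, Lemma~\ref{lem:mean}, and $\Pi_\perp a=0$. The terms with exactly two equal indices sum to three times
\[
  \sum_{i\ne j}\ip{g_i-\E g_i}{z_j}+\Bigl\langle\sum_i\E g_i,z\Bigr\rangle-\sum_i\ip{\E g_i}{z_i}.
\]
Each of these three expressions has second moment $O(\eta^2/N)$.

Finally, $\tau(z_i,z_i,z_i)=3\ip{y_i}{\Pi_\perp\zeta_i^2}+O(\eps\norm{y_i}^2)$. By the Cauchy-Schwarz inequality, the expected absolute values sum to $O(\eta^2)$. This proves \eqref{eq:cubic}.

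\paragraph{Expansion around the reduced fit.}
Define $s\in V$ by $\ip sg=\mu g-P_0\{\rho'(f)g\}$. Equation \eqref{eq:foc} places $s$ in $U^\perp$. Since $\rho'(f)=e^{\bar f}(1+u+u^2/2+R_3)$,
\[
  s=y+\vartheta-\tfrac12\Pi_\perp\zeta^2+s',\qquad
  s'=\Pi_\perp\bigl\{e^{-\bar f}-\tfrac12(u^2-\zeta^2)-R_3\bigr\}.
\]
The projection removes $1-\bar f$, and $\norm{\bar f^2}\lesssim\eps^2+\eta\norm{\bar f+a/2}_\infty\lesssim\eta$. Lemmas~\ref{lem:fluct} and~\ref{lem:mean} therefore give
\[
  \norm{\E s'}\lesssim\eta,\qquad
  \E\norm{s'-\E s'}^2\lesssim\eps\eta^2,\qquad
  \E\norm{\Pi_\perp\zeta^2}^2\lesssim\eta^2.
\]
In particular, $\ip{s'}y=O_p(\eta/\sqrt N+\eta^2)$.

Let $J(g)=\mu g-P_0\{\rho(f+g)-\rho(f)\}$ on $V$. Its maximum is $\Lambda$, attained at $f_V-f$. With probability tending to one, near the segment from $y$ to $f_V-f$,
\[
  J(g)=\ip sg-P_1\{e^u(e^g-1-g)\}.
\]
The Hessian on this segment is $-I+O(\delta_*)$ in operator norm. Here, $\delta_*=\norm u_\infty+\norm y_\infty+\norm{f_V-f}_\infty=o_p(1)$. Consequently,
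\begin{equation}\label{eq:newton}
  \Lambda=J(y)+\{\tfrac12+O(\delta_*)\}\norm{\nabla J(y)}^2.
\end{equation}
By \eqref{eq:y}, $\E\norm{y(|u|+|y|)}^2\lesssim\eta^2$. Hence,
\[
  \nabla J(y)=s-\Pi_V\{e^u(e^y-1)\}=\vartheta+O_p(\eta)
\]
in norm. Next,
\[
  e^u(e^y-1-y)=\tfrac12y^2+\tfrac12\zeta y^2+\tfrac16y^3+O\{y^2(|u-\zeta|+u^2+y^2)\}.
\]
The remainder has integral $O_p(\eta^2)$. Thus,
\[
  J(y)=\tfrac12\norm y^2+\ip\vartheta y-\tau/6+O_p(\eta^2+\eta/\sqrt N).
\]
By \eqref{eq:scales}, the quantities $N\eta^2$, $\sqrt N\eta$, and $N\eta\norm\vartheta$ are all $o(\sqrt h)$. Equations \eqref{eq:cubic} and \eqref{eq:newton} now give
\begin{equation}\label{eq:expansion}
  2N\Lambda=N\norm{y+\vartheta}^2+o_p(\sqrt h).
\end{equation}

\paragraph{Part (i).}
Let $A=I+M$ be self-adjoint on $V$, with $\norm M_\op\le1/2$. Set $Q(A)=A^{-1}-A_{UU}^{-1}\Pi_U$, where $A_{UU}$ is the compression to $U$. Then $Q(A)=\sum_j\widetilde v_j\otimes\widetilde v_j$ for any $A$-orthonormal basis $\widetilde v$ of the $A$-orthogonal complement of $U$. Block inversion gives $Q(A)=\mathcal T\mathcal S^{-1}\mathcal T^*$, where on $U^\perp$
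\[
  \mathcal T=I-A_{UU}^{-1}M_{U\perp},\qquad
  \mathcal S=I+M_{\perp\perp}-M_{\perp U}A_{UU}^{-1}M_{U\perp}.
\]
Put $\dot M=M-\Pi_UM\Pi_U$. Using $A_{UU}^{-1}=I-A_{UU}^{-1}M_{UU}$, we obtain
\begin{align}
  \norm{Q(A)-\Pi_\perp}_\HS&\lesssim\norm{M\Pi_\perp}_\HS,\label{eq:Q1}\\
  \norm{Q(A)-\Pi_\perp+\dot M}_1&\lesssim\norm{M\Pi_\perp}_\HS^2+\sqrt h\,\norm{M\Pi_UM\Pi_\perp}_\HS.\label{eq:Q2}
\end{align}

Take $A_0g=\Pi_V(e^{-\bar f}g)$ and $Q_0=Q(A_0)$. This operator represents the inner product of $P_0$. Since $P_0v=0$, we have $\norm{\mu v}^2=\ip{z+\vartheta}{Q_0(z+\vartheta)}$. By \eqref{eq:Q1} and Lemma~\ref{lem:mean},
\[
  \norm{Q_0-\Pi_\perp}_\HS^2\lesssim\int\bar f^2\sum_j\psi_j^2\,dP_1\lesssim h\eps^2+q\eta^2\lesssim r^2.
\]
The difference has rank at most $2h$, so its trace norm is $O(r\sqrt h)$. Therefore,
\[
  N\,\E\bigl|\norm{\mu v}^2-\norm{y+\vartheta}^2\bigr|\lesssim r\sqrt h+rN\norm\vartheta^2=o(\sqrt h).
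\]
Finally, $\mu(1)=1+O_p(N^{-1/2})$ and $N\norm{\mu v}^2=O_p(h)$. Normalizing the weights thus costs $O_p(h/\sqrt N)=o_p(\sqrt h)$. Part (i) follows from \eqref{eq:Lambda} and \eqref{eq:expansion}.

\paragraph{Part (ii).}
Put $\Omega_0=\int vv^\top\omega\,d\sigma$. Its eigenvalues lie between two positive constants. The difference $\Omega_0-\Omega=N(\sum_i\pi_i^2)(Pv)(Pv)^\top$ has trace norm $o(1)$. Lemma~\ref{lem:mean} gives the claim about $\norm\xi^2$.

Write $\sqrt N\mu v=\xi+\sum_iY_i$, with independent centered summands. They satisfy $\norm{Y_i}^2\lesssim\eps$ and $\sum_i\E\norm{Y_i}^2\lesssim h$. Following Lindeberg, replace them one at a time by Gaussian vectors with the same covariances. Use the test function $x\mapsto\varphi\{(\norm x^2-t)/\sqrt h\}$, where $\varphi$ has three bounded derivatives. Its third derivative in direction $Y$ is at most a constant times
\[
  h^{-3/2}|x^\top Y|^3+h^{-1}|x^\top Y|\norm Y^2.
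\]
Let $S$ be a hybrid sum, including $\xi$, with the current summand removed. It is independent of that summand, and $|S^\top e|_4\lesssim1+\norm\xi$ for unit vectors $e$. Both types of summand satisfy $\sum_i\E\norm{Y_i}^k\lesssim h\eps^{k/2-1}$ for $3\le k\le6$. Since $\norm\xi\lesssim h^{1/4}$, the total replacement error is
\begin{equation}\label{eq:lindeberg}
  O\{(1+\norm\xi)\sqrt\eps\},
\end{equation}
uniformly in $t$. This is $O(\sqrt r)$.

The characteristic function of $\norm Z^2/\sqrt h$ has modulus at most $(1+c't^2/h)^{-h/4}$ for some $c'>0$. Since $h\ge3$, this is at most the integrable function $(1+c't^2/3)^{-3/4}$. The density of $\norm Z^2/\sqrt h$ is therefore uniformly bounded. Smoothing indicators and applying part (i) proves part (ii).

\paragraph{Part (iii).}
Now take $Ag=\Pi_V(e^ug)$ and $M=A-I$. This operator represents the inner product of $\mu(1)\widehat p_U\sigma$. The eigenvalues of $\mu(1)\widehat\Omega$ are the top $h$ eigenvalues of $Q(A)^{1/2}\widehat CQ(A)^{1/2}$. Those of $\Omega_0$ arise in the same way from $Q_0^{1/2}CQ_0^{1/2}$. Both operators are within $o_p(1)$ of $\Pi_\perp C\Pi_\perp$ in operator norm. If $\lambda_j$ are the eigenvalues of $\Omega$ in matching order, Weyl's inequality gives $\max_j|\widehat\lambda_j-\lambda_j|=o_p(1)$.

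The traces need a finer comparison. On $\{\norm u_\infty\le1/4\}$,
\[
  \norm{M\psi_j}\lesssim\norm{u\psi_j},\qquad
  \norm{M\Pi_UM\psi_j}\lesssim\norm{u\,\Pi_U(u\psi_j)}+\norm{u^2\psi_j}.
\]
By Lemma~\ref{lem:fluct}, the right side of \eqref{eq:Q2} is $O_p(h\eps)$. Hence,
\[
  \tr\{Q(A)\widehat C\}=\tr(\Pi_\perp\widehat C)-\tr(\dot M\widehat C)+O_p(h\eps).
\]
Independence and $W_i\le b/N$ give $\mathrm{Var}\{\tr(\Pi_\perp\widehat C)\}\lesssim h\eps$ and $\E\norm{(\widehat C-C)\psi_j}^2\lesssim\eps$. For any self-adjoint $B$,
\begin{equation}\label{eq:trace}
  \tr(\dot MB)=\sum_j\ip{M\psi_j}{(\Pi_\perp+2\Pi_U)B\psi_j}.
\end{equation}
For $B=\widehat C-C$, this is $O_p(h\eps)$ by the Cauchy-Schwarz inequality. For $B=C$, it equals $\ip{e^u-1}g$ with the nonrandom function $g=\sum_j\psi_j\cdot(\Pi_\perp+2\Pi_U)C\psi_j$. We have $P_1|g|\lesssim h$ and $\norm g^2\lesssim qh$. Thus, $\ip ug=O_p(\sqrt{h\eps})$ and $\ip{u^2}{|g|}=O_p(h\eps)$.

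All these errors are $o_p(\sqrt h)$. We also have $|\tr\{(Q_0-\Pi_\perp)C\}|\lesssim r\sqrt h$. After dividing by $\mu(1)$, we obtain
\begin{equation}\label{eq:traceok}
  \tr\,\widehat\Omega=\tr\,\Omega+o_p(\sqrt h).
\end{equation}
Given the data, $\sum_j(\widehat\lambda_j-\lambda_j)\chi^2_{1j}$ thus has mean and standard deviation $o_p(\sqrt h)$. By the density bound, the estimated reference law is within $o_p(1)$ of the law of $\norm{Z-\xi}^2$ in Kolmogorov distance. With part (ii), this proves uniformity under the null.

If $L\to\infty$, then $(\norm{Z-\xi}^2-\tr\,\Omega)/\sqrt{2\,\tr(\Omega^2)}$ is asymptotically standard normal. Also, $\xi^\top(Z-\xi)=O_p(h^{1/4})=o_p(\sqrt h)$. The power formula follows.

Centering at the empirical mean subtracts $\widehat P_w\widehat v$ from each $\widehat v(X_i)$. This vector has norm $O_p(\norm s)=o_p(1)$. Both $\norm{\widehat\Omega}_\op$ and $N\sum_iw_i^2$ are $O_p(1)$. The change in $\widehat\Omega$ therefore has rank at most two and norm $o_p(1)$, which affects no conclusion. \qed

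\subsection{Proof of Theorem~\ref{thm:sharp}}

Here $p_0=\omega=1$, $\mu(1)=1$, and $\Omega=I$. Along subsequences with $r\to0$, the claims follow from Theorem~\ref{thm:main} and \eqref{eq:traceok}. We may therefore assume $r\gtrsim1$. Then $N\lesssim h^{5/2}$, so both $\eps$ and $1/h$ are bounded by negative powers of $N$.

We return to $L^2(\sigma)$ and define $z=\zeta+y$ in this inner product. Put $z_U=\zeta$ and $z_V=z$. Let $k_U=K_{L-1}-1$, $k_V=K_L-1$, and $K_\perp=K_L-K_{L-1}$. Then $z_H=\sum_iw_ik_H(X_i,\cdot)$ and $\norm y^2=\norm{\widehat P_wv}^2$. In integrals and norms of kernels, one argument is held fixed. With $R(t)=\rho'(t)-1-t$, equation \eqref{eq:foc} reads
\begin{equation}\label{eq:fixed}
  f_H=z_H-\Pi_HR(f_H).
\end{equation}

\paragraph{Rules for remainders.}
Write $Y\prec t$ if $|Y|_m\lesssim N^\nu t$ for every fixed $m$ and $\nu>0$. For a random function $F$, define $\norm F_*=\norm F_\infty+[F]$, where
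\[
  [F]^2=q\sup_{\norm g=1}\sum_i\ip g{\Delta_iF}^2+\sup_x\sum_i\Delta_iF(x)^2+N\max_i\norm{\Delta_iF}^2.
\]
All random functions below depend on the sample equivariantly under rotations. Their means are therefore constant functions. Suppose $\norm F_*\prec t_1$ and $\norm G_*\prec t_2$. We use three rules.
\begin{enumerate}
\item[(a)] We have $\norm{FG}_*\prec t_1t_2$. If $k\ge2$ and $|\chi^{(j)}(t)|\lesssim|t|^{k-j}$ for $j=0,1,2$, then $\norm{\chi(F)}_*\prec t_1^k$.
\item[(b)] For $\Pi\in\{\Pi_U,\Pi_V,\Pi_\perp\}$, we have $\norm{\Pi F}_*\prec t_1$. Also, $\norm{\Pi_\perp F}\prec t_1\sqrt{h/q}$.
\item[(c)] If $\norm F\prec t_1\sqrt{h/q}$ and $\norm G\prec t_2\sqrt{h/q}$, then
\[
  \ip FG-\E\ip FG\prec t_1t_2(\sqrt h/q+N^{-1/2}).
\]
\end{enumerate}
For (a), use $\Delta_i(FG)=F\Delta_iG+G\Delta_iF-\Delta_iF\Delta_iG$. As in Lemma~\ref{lem:stab},
\[
  q\sum_i\ip{|g|}{|\Delta_iF\Delta_iG|}^2\le\eps[F]^2[G]^2\norm g^2.
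\]
The other two parts of $[FG]$ are bounded using $\norm{\Delta_iF}_\infty\le[F]$. Taylor's formula gives the statement for $\chi$ in the same way. For (b), the first part of $[F]^2$ bounds the first two parts of $[\Pi F]^2$. Hence, $[\Pi F]\lesssim[F]$. The mean of $\Pi F$ is a constant bounded by $\E\norm F_\infty$. Its fluctuation is controlled by \eqref{eq:ES} and \eqref{eq:net} with large $m$. The $h$ coordinates of $\Pi_\perp F$ are centered, and \eqref{eq:ES} bounds each of them. Rule (c) follows from \eqref{eq:ES} and the product formula above.

\paragraph{Fourth-order expansion.}
Lemma~\ref{lem:stab} gives $[z_H]+[f_H]\prec\sqrt\eps$. Testing \eqref{eq:foc} with $f_H$ gives $\norm{f_H}\lesssim\norm{z_H}$, so $|\E f_H|\lesssim\sqrt\eps$. By \eqref{eq:ES} and \eqref{eq:net}, $\norm{z_H}_*+\norm{f_H}_*\prec\sqrt\eps$. Thus, both fits exist and $\Lambda=\widehat I_L$ with probability tending to one.

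Write $f=f_U$ and define
\begin{align*}
  F_0&=\Pi_Vz^2-\Pi_U\zeta^2=\Pi_\perp\zeta^2+\Pi_V(2\zeta y+y^2),\\
  F_2&=\tfrac14(\zeta^2-\Pi_U\zeta^2)+\tfrac16\zeta y+\tfrac1{24}y^2,\\
  F_3&=\tfrac16\zeta^3-\tfrac12\zeta\,\Pi_U\zeta^2.
\end{align*}
Substitute \eqref{eq:fixed} into itself and apply (a) and (b). This gives
\[
  \norm{f-\zeta}_*\prec\eps,\qquad
  \norm{f-\zeta+\tfrac12\Pi_U\zeta^2}_*\prec\eps^{3/2},\qquad
  \norm{R(f)-\tfrac12\zeta^2-F_3}_*\prec\eps^2.
\]
Also, $\norm y\prec\sqrt{h/N}$ and $\norm{F_0}\prec\eta$.

Formula \eqref{eq:newton} holds with $P_1$ replaced by $\sigma$, $u$ replaced by $f$, and $s=y-\Pi_\perp R(f)$. Here $\delta_*\prec\sqrt\eps$. Expanding the exponentials and using (b) gives
\begin{align*}
  \nabla J(y)&=-\tfrac12F_0+O_p(N^\nu\sqrt\eps\,\eta),\\
  J(y)&=\tfrac12\norm y^2-\tau/6-\ip y{F_3}-\ip{y^2}{F_2}+O_p(N^\nu\sqrt\eps\,\eta^2)
\end{align*}
for every $\nu>0$, where $\tau=\int(z^3-\zeta^3)\,d\sigma$. Therefore,
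\begin{equation}\label{eq:fourth}
  \Lambda=\tfrac12\norm y^2-\tau/6+\Psi+o_p(\eta^2),\qquad
  \Psi=\tfrac18\norm{F_0}^2-\ip y{\Pi_\perp F_3}-\ip y{yF_2}.
\end{equation}
Rule (c) applies to each term of $\Psi$, with $t_1t_2=\eps^2$. Since $\sqrt q\lesssim h$, it gives $\Psi-\E\Psi\prec\eta^2(h^{-1/2}+\sqrt\eps)$. Thus, $\Psi=\E\Psi+o_p(\eta^2)$.

\paragraph{Means of the correction terms.}
Put $S_k=\sum_iw_i^k$ and $B_H=\int k_H^3\,d\sigma$. The diagonal part of $\tau$ is the constant $S_3(B_V-B_U)$. The bounds on its other parts in the proof of \eqref{eq:cubic} used only $\eps\lesssim1$ and $\norm{\Pi_\perp\E\zeta^2}\lesssim\eta$. Here the latter norm is zero. Hence,
\[
  \tau=S_3(B_V-B_U)+O_p(\eta/\sqrt N).
\]

Expanding $z=\zeta+y$ shows that $\Psi=\Psi_V-\Psi_U$, where $\Psi_H=\norm{\Pi_Hz_H^2}^2/8-\int z_H^4\,d\sigma/24$. Put $n_H=\dim H-1$. Sorting the sums by coinciding indices gives
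\begin{align*}
  \E\norm{\Pi_Hz_H^2}^2&=(N^{-2}-S_4)(n_H^2+2B_H+2n_H)+S_4\norm{\Pi_Hk_H^2}^2,\\
  \E\int z_H^4\,d\sigma&=3(N^{-2}-S_4)n_H^2+S_4\norm{k_H^2}^2.
\end{align*}
We have $|k_H|\le q$, $\norm{k_H}^2\le q$, $|K_\perp|\le h$, and $\norm{K_\perp}^2=h$. These bounds imply
\[
  \norm{k_H^2}\le q^{3/2},\qquad
  \norm{k_V^2-k_U^2}\lesssim h\sqrt q,\qquad
  \norm{\Pi_\perp k_U^2}^2=\ip{k_U^2}{K_\perp}^2/h\le q^2h.
\]
Each of the two squared kernel norms in the moment formulas thus changes by $O(q^2h)$ between $U$ and $V$. Since $S_4\lesssim N^{-3}$,
\[
  \E\Psi=\tfrac14(N^{-2}-S_4)(B_V-B_U+h)+O(\eps\eta^2).
\]
The same kernel bounds give $B_V-B_U=3\int K_{L-1}^2K_\perp\,d\sigma+O(h\sqrt{qh})$.

\paragraph{The constant.}
We claim that
\begin{equation}\label{eq:cd}
  \frac1{qh}\int K_{L-1}^2K_\perp\,d\sigma\to c_d.
\end{equation}
Let $j(|x|)$ be the Fourier transform of the uniform probability measure on the unit sphere of $\R^{d-1}$. Let $C_\ell$ be the zonal polynomial of degree $\ell$, normalized by $C_\ell(1)=1$. The Mehler-Heine formula states that $C_\ell\{\cos(t/\ell)\}\to j(t)$ uniformly for bounded $t$ \citep[Theorem~8.1.1]{szego1975}.

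Use normal coordinates $x/L$ around the fixed argument of the kernels. Then $K_\perp/h\to j(|x|)$. Summing over degrees gives
\[
  K_{L-1}/q\to\int_0^1(d-1)t^{d-2}j(t|x|)\,dt=\widehat{1_{\mathbb B}}(x)/\mathrm{vol}(\mathbb B).
\]
Also, $q/\{L^{d-1}\mathrm{area}(S^{d-1})\}\to\mathrm{vol}(\mathbb B)/(2\pi)^{d-1}$. In these coordinates, the density of $q^{-1}K_{L-1}^2\,\sigma$ therefore converges pointwise to
\[
  \frac{|\widehat{1_{\mathbb B}}(x)|^2}{(2\pi)^{d-1}\mathrm{vol}(\mathbb B)}.
\]
The total masses tend to one, and the limit has mass one by Plancherel's theorem. Scheff\'e's lemma gives convergence in $L^1$. The limit density is radial, so its integrals against $j(|x|)$ and $\exp(\mathrm i\,e^\top x)$ agree. The latter integral is $c_d$ by Plancherel's theorem. This proves \eqref{eq:cd}.

Thus, $B_V-B_U=\{3c_d+o(1)\}qh$. Substituting into \eqref{eq:fourth} and using $S_3=\gamma/N^2$ gives
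\[
  2N\Lambda=N\norm y^2+\Bigl(\frac12-\frac\gamma3\Bigr)\frac{3c_d\,qh}N+o_p(h\eps)+o_p(\sqrt h).
\]
This is \eqref{eq:shift}.

\paragraph{The sandwich trace.}
Let $Ag=\Pi_V(e^fg)$ and $M=A-I$. Since $\tr\{Q(A)A\}=h$,
\[
  \tr\,\widehat\Omega-h=\tr\{Q(A)(\widehat C-A)\}.
\]
Both $M$ and $\widehat C-A$ have operator norm $O_p(N^\nu\sqrt\eps)$ for every $\nu>0$. Moreover,
\[
  \tr\{\Pi_\perp(\widehat C-A)\}=h\Bigl(N\sum_iw_i^2-\int e^f\,d\sigma\Bigr)=0.
\]
By \eqref{eq:Q2}, $\tr\,\widehat\Omega-h=-\tr\{\dot M(\widehat C-A)\}+o_p(h\eps)$. Replacing $e^f-1$ by $\zeta$ in both factors costs $O_p(N^\nu h\eps^{3/2})=o_p(h\eps)$.

Let $\mathcal K$ be the integral operator with zonal kernel $K_\perp\cdot(K_\perp+2K_{L-1})$. It preserves each harmonic space. Its norm is at most the $L^1$ norm of its kernel, which is $O(\sqrt{qh})$. After the replacement, \eqref{eq:trace} expresses the trace as
\[
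  \sum_{i,j}w_i(Nw_j^2-w_j)\ip{\mathcal Kk_U(X_i,\cdot)}{k_U(X_j,\cdot)}.
\]
The terms with $i\ne j$ are centered in each argument. Their sum has variance $O(q\norm{\mathcal K}_\op^2/N^2)=O(h\eps^2)$, so it is $o_p(h\eps)$. By \eqref{eq:cd}, the diagonal terms sum to
\[
  \frac{\gamma-1}N\int K_\perp(K_\perp+2K_{L-1})k_U\,d\sigma
  =\{2(\gamma-1)c_d+o(1)\}\frac{qh}N.
\]
This proves \eqref{eq:traceshift}.

\paragraph{The limiting size.}
The eigenvalues of $\widehat\Omega$ are uniformly $1+o_p(1)$. The plug-in critical value is therefore $\tr\,\widehat\Omega+\{z_\alpha+o_p(1)\}\sqrt{2h}$. With $\xi=0$, the bound \eqref{eq:lindeberg} needs only $\eps\to0$. Hence, $(N\norm y^2-h)/\sqrt{2h}$ is asymptotically standard normal. Subtracting \eqref{eq:traceshift} from \eqref{eq:shift} gives
\[
  \frac{2N\widehat I_L-\tr\,\widehat\Omega}{\sqrt{2h}}
  =\frac{N\norm y^2-h}{\sqrt{2h}}+\bigl\{(\gamma-\tfrac12)c_d+o_p(1)\bigr\}\frac r{\sqrt2}+o_p(1).
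\]
This proves \eqref{eq:size} along subsequences where $r$ is bounded. If $r\to\infty$, both sides of \eqref{eq:size} tend to one because $\gamma\ge1$. The same inequality shows that the size tends to $\alpha$ only when $r\to0$. \qed

\end{document}
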